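\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{prop}{Proposition}
\newtheorem{con}{Condition}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Critical Point Convergence with Two Comparisons and One Reflection for Optimization-Inspired Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learned modules can be inserted into a proximal gradient method if their output is accepted only when it does not increase the objective. The main guarantee for the Generative, Discriminative and Corrective (GDC) framework of Liu, Liu, Mu, Fan and Luo is of this kind: the objective descends sufficiently, and every accumulation point is critical. The usual proofs show that the steps vanish and then invoke a closed-graph property and subdifferential calculus. This paper gives a proof that needs none of these ingredients. We compare the new iterate with two other points and add the two inequalities. The approximation error cancels, and a single limit gives criticality. The original statement omits a condition on the penalty parameters and is false without one. Our proof covers exactly the penalty schedules for which the statement is true, including schedules under which the steps need not vanish.
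\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} methods in low-level vision alternate trained networks with numerical steps for an energy $\Psi=f+\phi$, where the fidelity $f$ is smooth and the prior $\phi$ may be nonconvex and discontinuous. Little is known about the networks, so convergence has to come from a mechanism that supervises them. In the GDC framework of Liu \textit{et al.}~\cite{gdc}, a proposal replaces the iterate $\bu^t$ only if its energy is no larger. A proximal gradient step with penalty $\gamma^t$ then leads from the selected point $\bv^t$ to $\bu^{t+1}$.

We take Proposition~1 of~\cite{gdc} as the main theorem of that paper, since it is the only one of its three guarantees that permits arbitrary networks and relates the limits to the energy. It asserts sufficient descent and the criticality of all accumulation points.

The established proofs of such results have several stages. They show that $\|\bu^{t+1}-\bv^t\|\to0$, pass to the limit in a set-valued map, and use Fermat's rule and a sum rule to convert optimality for the subproblem into a statement about $\Psi$. The first stage also requires $\gamma^t$ to stay uniformly above the Lipschitz constant $L$ of $\nabla f$.

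Moreover, the scope of the theorem needs care. Its statement in~\cite{gdc} places no restriction on $\gamma^t$, and an earlier footnote prescribes geometric growth. Under that schedule the criticality assertion is false.

\subsection{Our Contributions}

We show that whenever $\gamma^t\ge L$, every point $\bx$ satisfies
\begin{equation}\label{eq:key}
2\Psi(\bu^{t+1})-\Psi(\bu^t)\le\Psi(\bx)+(\gamma^t+L)\|\bx-\bu^{t+1}\|^2 .
\end{equation}
The selected point $\bv^t$, through which the networks act, does not occur here, and neither does any derivative. The left side tends to the limit of the energies. For bounded penalties, $\Psi$ therefore lies above a concave paraboloid whose vertex is on the graph of $\Psi$ at any given accumulation point. Such a point is critical by definition. The contributions are these:
\begin{itemize}
\item We prove the main theorem from the quadratic Taylor bound for $f$, the definition of the proximal step, and lower semicontinuity. The whole argument is Appendix~\ref{app:main}, and it uses nothing from the other appendices.
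\item We show that the theorem holds for a penalty schedule if and only if $\gamma^t>L$ for all $t$ and $\sup_t\gamma^t<\infty$. The proof covers all these schedules.
\item We give an example within this range in which $\|\bu^{t+1}-\bv^t\|\ge2$ for all $t$. Thus the first stage of the usual proofs is unavailable at this generality.
\end{itemize}

\section{Related Works}

\subsection{Subgradient-based Proofs}
The standard analysis combines sufficient descent with a subgradient bounded by the step length~\cite{abs,palm}. It then proves that the energies converge to the energy of the accumulation point and uses the closedness of the limiting subdifferential. This approach underlies the analysis of monotone accelerated methods~\cite{lilin,apgnc}. The same acceptance test with learned proposals, and essentially the same theorem, appear in~\cite[Theorem~1]{fima}. The proof in~\cite{gdc} follows this route.

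\subsection{Fixed-Point-based Proofs}
A second route shows that accumulation points are fixed points of the proximal gradient map, and that fixed points are stationary~\cite{themelis,pauwels}. The shortest complete treatment that we know for a lower semicontinuous prior is that of Pauwels~\cite[Lemmas~2--3 and Theorem~4]{pauwels}, for the plain method with a constant penalty $\gamma>L$. It already yields a global quadratic lower bound at accumulation points. Laude and Patrinos~\cite{laude} obtain stationarity at the boundary value $\gamma=L$. We claim neither of these refinements as new. Line-search methods for locally Lipschitz gradients, which we do not consider, are analyzed in~\cite{kanzow,kume}.

\subsection{Majorization-based Proofs}
A proximal gradient step minimizes $\Psi+h$ for a nonnegative smooth error $h$. Passing to the limit in such a minimality property is a familiar device, used for continuous surrogates in~\cite{sum}. The work closest to ours is that of Mairal~\cite{mairal}, from which we take the observation that the error at the new iterate is at most the decrease of the energy. His Proposition~2.1 then bounds $\|\nabla h\|^2$ by a multiple of $h$ and obtains an asymptotic condition on the directional derivatives of a continuous objective. Our reflection estimate is a derivative-free counterpart of that bound.

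In our notation, Mairal's Lemma~2.1 also gives $\Psi(\bu^{t+1})\le\Psi(\bx)+\frac{\gamma^t+L}{2}\|\bx-\bv^t\|^2$. One can pass to the limit in this inequality too, once the steps are known to vanish. Inequality~\eqref{eq:key} is centered at $\bu^{t+1}$, which removes that requirement. We have not seen it used for this purpose before.

\section{The GDC Framework}

We recall the setting of~\cite{gdc}. The energy model is
\begin{equation}\label{eq:model}
\min_{\bu\in\R^n}\Psi(\bu):=f(\bu)+\phi(\bu).
\end{equation}
It is a Fully-Defined Model (FDM) when both terms are given, and a Partially-Defined Model (PDM) when only $f$ is given. The assumptions for FDM are as follows.

\begin{con}\label{con:model}
The function $f:\R^n\to\R$ has an $L$-Lipschitz gradient, with $L>0$. The function $\phi:\R^n\to\R\cup\{+\infty\}$ is proper and lower semicontinuous. The energy is coercive, \textit{i.e.,} $\Psi(\bu)\to\infty$ as $\|\bu\|\to\infty$.
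\end{con}

No convexity is assumed. Integrating $\nabla f$ along a segment gives the Taylor bound
\begin{equation}\label{eq:taylor}
|f(\bx+\bz)-f(\bx)-\langle\nabla f(\bx),\bz\rangle|\le\tfrac L2\|\bz\|^2 .
\end{equation}

A point $\bu$ is \emph{critical} if $\mathbf 0\in\partial\Psi(\bu)$, where $\partial$ is the limiting subdifferential~\cite[Definition~8.3]{rw}. By definition this set contains the Fr\'echet subgradients, so $\bu$ is critical whenever $\Psi(\bu)$ is finite and
\begin{equation}\label{eq:critical}
\Psi(\bx)\ge\Psi(\bu)-o(\|\bx-\bu\|)\quad\text{as }\bx\to\bu .
\end{equation}
If $\Psi$ is continuously differentiable near $\bu$, criticality means $\nabla\Psi(\bu)=\mathbf 0$.

\subsection{Propagation Modules}

\textbf{Generative and Discriminative Modules (GM, DM):}
At stage $t$ these are residual maps $\mathrm{Id}+\mathcal G^t$ and $\mathrm{Id}+\mathcal D^t$, applied in turn:
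\begin{equation}\label{eq:gd}
\bu_d^{t+1}=(\mathrm{Id}+\mathcal D^t)\circ(\mathrm{Id}+\mathcal G^t)(\bu^t).
\end{equation}
In~\cite{gdc} they come from networks with stage-dependent weights. Here $\mathcal G^t$ and $\mathcal D^t$ are arbitrary maps of $\R^n$.

\textbf{Corrective Module (CM):}
For FDM this is a proximal gradient step. It returns any element of
\begin{equation}\label{eq:prox}
\mathcal P_\gamma(\bv):=\arg\min_{\bx}\Big\{\phi(\bx)+\tfrac\gamma2\big\|\bx-\bv+\tfrac1\gamma\nabla f(\bv)\big\|^2\Big\}.
\end{equation}
For PDM it returns a minimizer of $f+\frac\gamma2\|\cdot-\bv\|^2$.

\section{Convergence of the Propagative Control Mechanisms}

\subsection{PCM for Fully-Defined Model}

Alg.~\ref{alg:fdm} restates the Propagative Control Mechanism (PCM) of~\cite{gdc} for FDM. Our proof uses its Steps~2 and~3 only through the inequality $\Psi(\bv^t)\le\Psi(\bu^t)$.

\begin{algorithm}[t]
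\caption{The controlled iteration of~\cite{gdc} for FDM}\label{alg:fdm}
\begin{algorithmic}[1]
\REQUIRE A point $\bu^0$, modules $\mathcal G^t,\mathcal D^t$, penalties $\gamma^t>0$.
\FOR{$t=0,1,2,\dots$}
\STATE Form $\bu_d^{t+1}$ by Eq.~\eqref{eq:gd} and choose $\bu_c^{t+1}\in\mathcal P_{\gamma^t}(\bu_d^{t+1})$.
\STATE Set $\bv^t=\bu_c^{t+1}$ if $\Psi(\bu_c^{t+1})\le\Psi(\bu^t)$, and $\bv^t=\bu^t$ otherwise.
\STATE Choose $\bu^{t+1}\in\mathcal P_{\gamma^t}(\bv^t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:main}
(Critical Point Convergence for FDM)
Assume Condition~\ref{con:model}, and let $\{\bu^t,\bv^t\}$ be generated by Alg.~\ref{alg:fdm} with $\gamma^t>L$ for all $t$.

(1) With $\beta^t=(\gamma^t-L)/2>0$ and $d_t=\|\bu^{t+1}-\bv^t\|^2$,
\[
\Psi(\bu^t)\ge\Psi(\bu^{t+1})+\beta^td_t .
\]

(2) If $\Gamma:=\sup_t\gamma^t<\infty$, every accumulation point $\bu^*$ of $\{\bu^t\}$ satisfies $\mathbf 0\in\partial\Psi(\bu^*)$. More precisely,
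\begin{equation}\label{eq:limit}
\Psi(\bu^*)\le\Psi(\bx)+(\Gamma+L)\|\bx-\bu^*\|^2\quad\text{for all }\bx .
\end{equation}
\end{prop}

All proofs are in the Appendix. The two conditions on $\gamma^t$ are not stated in~\cite{gdc}, but the argument given there depends on them.\footnote{That argument is in the second subsection of the appendix of~\cite{gdc}, where $d_t$ is defined as the squared distance. It obtains $\beta^t=(\gamma^t+L)/2$ through a sign error in the Taylor bound. It also passes from $d_t\to0$ to $(\gamma^t+L)\sqrt{d_t}\to0$, which tacitly treats $\gamma^t$ as bounded.} Proposition~\ref{prop:sharp} shows that neither can be weakened.

\subsection{Companion Guarantees}

For completeness we record the other two results of~\cite{gdc}, with their penalty schedules made explicit. They are independent of Proposition~\ref{prop:main}, and we claim no novelty for their proofs. These follow Chan \textit{et al.}~\cite{chan} and Ryu \textit{et al.}~\cite{ryu}, respectively, and the first is also the argument of~\cite{gdc}.

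For PDM, let $\bu_c^{t+1}$ be the output of CM at $\bu_d^{t+1}$. The mechanism sets $\bu^{t+1}=\bu_c^{t+1}$ if $\|\nabla f(\bu_c^{t+1})\|\le L$, and $\bu^{t+1}=\bu^t$ otherwise. As in~\cite{chan,gdc}, fixed point convergence here means that the iterates have a limit.

\begin{prop}\label{prop:pdm}
(Fixed Point Convergence for PDM)
Let $f$ be differentiable and $\gamma^t=\gamma^0\eta^t$, with $\gamma^0>0$ and $\eta>1$. If $\|\bu_d^{t+1}-\bu^t\|\le\sqrt{c/\gamma^t}$ for some $c>0$ and all $t$, then $\{\bu^t\}$ converges.
\end{prop}

The last result concerns normalized networks, used without an acceptance test.

\begin{prop}\label{prop:an}
(Fixed Point Convergence with Normalization)
Assume Condition~\ref{con:model}, with $f$ $\rho$-strongly convex and $\phi$ convex. Let $\mathcal G$ and $\mathcal D$ have Lipschitz constants $\delta_g$ and $\delta_d$, and put $A=(1+\delta_g)(1+\delta_d)$. If $\gamma\ge(\rho+L)/2$ and $(1-\rho/\gamma)A<1$, the iterates of $\mathcal P_\gamma\circ(\mathrm{Id}+\mathcal D)\circ(\mathrm{Id}+\mathcal G)$ converge to its unique fixed point. In particular, $\gamma=(\rho+L)/2$ qualifies whenever $A(L-\rho)<L+\rho$.
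\end{prop}

\subsection{Highlights and Discussions}

Table~\ref{tab:compare} records the sense in which the proof of Proposition~\ref{prop:main} is simpler. The listed ingredients are all replaced by one estimate, obtained by applying Eq.~\eqref{eq:taylor} in two opposite directions. The only limits taken are those of the monotone sequence $\Psi(\bu^t)$ and of the subsequence that defines $\bu^*$.

\begin{table}[t]
\renewcommand{\arraystretch}{1.2}
\caption{Ingredients used to prove criticality. All three proofs also use the Taylor bound and lower semicontinuity.}
\label{tab:compare}
\centering\footnotesize
\begin{tabular}{|l|c|c|c|}
\hline
Ingredient & \cite{gdc} & \cite{pauwels} & Here\\ \hline
Vanishing steps & yes & yes & no\\ \hline
Closed-graph property & of $\partial\Psi$ & of prox & no\\ \hline
Fermat's rule for the subproblem & yes & yes & no\\ \hline
Subdifferential sum rule & yes & yes & no\\ \hline
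Prior proof of $\Psi(\bu^t)\to\Psi(\bu^*)$ & yes & no & no\\ \hline
\end{tabular}
\end{table}

The convergence $\Psi(\bu^t)\to\Psi(\bu^*)$ becomes a consequence: take $\bx=\bu^*$ in the last display of the proof. Conclusion~(2) needs only $\gamma^t\ge L$. Coercivity serves only to ensure that the steps and the accumulation points exist. The constant in Eq.~\eqref{eq:limit} is larger than that of~\cite{pauwels} by a factor of at most two, which has no bearing on criticality.

\section{Ablation Study of the Hypotheses}

\textbf{Penalty Schedule:}
Fix $L>0$. Call a positive sequence $\{\gamma^t\}$ \emph{valid} if the assertions of~\cite[Proposition~1]{gdc} hold for it. That is, for every model satisfying Condition~\ref{con:model}, all modules and every run of Alg.~\ref{alg:fdm}, the descent inequality holds with some $\beta^t>0$ and all accumulation points are critical.

\begin{prop}\label{prop:sharp}
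(Exact Range of the Guarantee)
A schedule is valid if and only if $\gamma^t>L$ for all $t$ and $\sup_t\gamma^t<\infty$. For $\gamma^t=\gamma^0\eta^t$ with $\gamma^0>L$ and $\eta>1$, the iterates can converge to a noncritical point even when $\mathcal G^t=\mathcal D^t=0$.
\end{prop}

Thus the growing penalty that drives Proposition~\ref{prop:pdm} must be capped if criticality is to be guaranteed for FDM.

\textbf{Vanishing Steps:}
Sufficient descent gives $\sum_t\beta^td_t<\infty$. This does not force $d_t\to0$ when $\beta^t$ is merely positive, and the failure does occur.

\begin{prop}\label{prop:steps}
(Non-vanishing Steps)
There is a run of Alg.~\ref{alg:fdm} satisfying all hypotheses of Proposition~\ref{prop:main}, with $\mathcal G^t=\mathcal D^t=0$, such that $\|\bu^{t+1}-\bv^t\|\ge2$ for every $t$.
\end{prop}

\section{Conclusions}

The critical point guarantee for GDC follows from one inequality between function values, obtained by adding two instances of the minimality of the proximal step. The argument uses neither subdifferential calculus nor any control of the step lengths. It applies to every penalty schedule for which the guarantee is true.

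\appendix

\subsection{Proof for Proposition~\ref{prop:main}}\label{app:main}

\begin{proof}
Fix $t$ and write $\bu=\bu^{t+1}$, $\bv=\bv^t$ and $\gamma=\gamma^t$. Put
\[
h(\bx)=f(\bv)+\langle\nabla f(\bv),\bx-\bv\rangle+\tfrac\gamma2\|\bx-\bv\|^2-f(\bx).
\]
Expanding the square in Eq.~\eqref{eq:prox} shows that $\bu$ minimizes $\Psi+h$. In particular, $\Psi(\bu)$ is finite. Eq.~\eqref{eq:taylor} at $\bv$ gives $h(\bx)\ge\beta^t\|\bx-\bv\|^2\ge0$ for all $\bx$.

\emph{First comparison.} Since $h(\bv)=0$,
\begin{equation}\label{eq:first}
\Psi(\bu)+h(\bu)\le\Psi(\bv)\le\Psi(\bu^t).
\end{equation}
As $h(\bu)\ge\beta^td_t$, this proves conclusion~(1).

\emph{Second comparison.} Let $\bx=\bu+\bz$ be arbitrary. Eq.~\eqref{eq:taylor} at $\bu$, in the directions $\bz$ and $-\bz$, gives
\begin{align*}
&h(\bu+\bz)+h(\bu-\bz)-2h(\bu)\\
&\quad=\gamma\|\bz\|^2-\big[f(\bu+\bz)+f(\bu-\bz)-2f(\bu)\big]\\
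&\quad\le(\gamma+L)\|\bz\|^2 .
\end{align*}
Discard the nonnegative value $h(\bu-\bz)$ at the reflected point, and insert the resulting bound for $h(\bx)$ into $\Psi(\bu)+h(\bu)\le\Psi(\bx)+h(\bx)$:
\begin{equation}\label{eq:second}
\Psi(\bu)-h(\bu)\le\Psi(\bx)+(\gamma+L)\|\bx-\bu\|^2 .
\end{equation}
Adding Eqs.~\eqref{eq:first} and~\eqref{eq:second} cancels $h(\bu)$ and gives Eq.~\eqref{eq:key}.

\emph{The limit.} Let $\bu^{t_p+1}\to\bu^*$. The nonincreasing sequence $\Psi(\bu^t)$ has a limit $m<\infty$, and lower semicontinuity gives $m\ge\Psi(\bu^*)>-\infty$. Along $t=t_p$, Eq.~\eqref{eq:key} with $\gamma^t\le\Gamma$ yields
\[
\Psi(\bu^*)\le m=2m-m\le\Psi(\bx)+(\Gamma+L)\|\bx-\bu^*\|^2
\]
for every $\bx$. This proves Eq.~\eqref{eq:limit}, so $\bu^*$ satisfies Eq.~\eqref{eq:critical} and is critical.
\end{proof}

\subsection{Proof for Proposition~\ref{prop:pdm}}

\begin{proof}
The output of CM satisfies $\gamma^t(\bu_c^{t+1}-\bu_d^{t+1})=-\nabla f(\bu_c^{t+1})$. An accepted step therefore has
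\[
\|\bu^{t+1}-\bu^t\|\le L/\gamma^t+\sqrt{c/\gamma^t},
\]
and a rejected step has length zero. These bounds are summable, so $\{\bu^t\}$ is a Cauchy sequence.
\end{proof}

\subsection{Proof for Proposition~\ref{prop:an}}

\begin{proof}
If $f$ is $C^2$, the Jacobian of $\mathrm{Id}-\nabla f/\gamma$ is symmetric with spectrum in $[1-L/\gamma,\,1-\rho/\gamma]$. Since $\gamma\ge(\rho+L)/2$, this map is $(1-\rho/\gamma)$-Lipschitz. The same bound holds for general $f$, because mollification preserves $\rho$ and $L$ and the mollified gradients converge pointwise. The proximal map of a proper lower semicontinuous convex function is single-valued and $1$-Lipschitz~\cite[Chapter~12]{bc}. Hence the composite map has Lipschitz constant at most $(1-\rho/\gamma)A<1$, and the contraction principle applies. For $\gamma=(\rho+L)/2$ we have $1-\rho/\gamma=(L-\rho)/(L+\rho)$.
\end{proof}

\subsection{Proof for Proposition~\ref{prop:sharp}}

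\begin{proof}
Sufficiency is Proposition~\ref{prop:main}. Dividing $f$, $\phi$ and all penalties by $L$ does not change the iterates, so we may take $L=1$. All examples are on $\R$, and $\iota_S$ denotes the function equal to $0$ on $S$ and $+\infty$ elsewhere.

\emph{Some $\gamma^t\le1$.} We use~\cite[Example~3.3]{themelis}. Let $f(x)=x^2/2$, $\phi=\iota_{\{-1,1\}}$ and $u^0=1$. The energy is constant along the run. The set $\mathcal P_{\gamma^t}(v^t)$ consists of the points of $\{-1,1\}$ nearest to $(1-1/\gamma^t)v^t$, so it contains $-v^t$. This choice gives $d_t=4$, and the descent inequality fails for every $\beta^t>0$.

\emph{All $\gamma^t>1$ and $\sup_t\gamma^t=\infty$.} Let $f=0$, put $a_k=-4-2^{2-k}$ for $k\ge0$, and define
\[
\phi(a_k)=4^{-k},\qquad\phi(-4)=0,\qquad\phi(x)=x\ \ (x\ge-1),
\]
with $\phi=+\infty$ elsewhere. Condition~\ref{con:model} holds. For every $\gamma>1$ we claim that
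\begin{equation}\label{eq:example}
\mathcal P_\gamma(a_k)=\{a_k\},\qquad\mathcal P_\gamma(w)=\{w-1/\gamma\}\ \ (w\ge0).
\end{equation}
In the problem defining $\mathcal P_\gamma(a_k)$, the point $a_k$ costs $4^{-k}\le1$. Any other feasible $x\le-4$ is at distance at least $2^{1-k}$ and costs at least $2\cdot4^{-k}$. Any $x\ge-1$ costs at least $-1+9/2$. In the problem defining $\mathcal P_\gamma(w)$, the unique minimizer on $[-1,\infty)$ is $w-1/\gamma$, with cost less than $w$. Any $x\le-4$ costs at least $(w+4)^2/2>w$. This proves Eq.~\eqref{eq:example}.

Choose times $t_k\ge0$ with $t_{k+1}\ge t_k+2$ and $\gamma^{t_k}\ge2\cdot4^k$ for $k\ge0$, and set $t_{-1}=-1$. Let $u^0=a_0$, $\mathcal D^t=0$ and $\mathcal G^t(u)=z_t-u$, so that $u_d^{t+1}=z_t$, where
\[
z_t=a_k\ \ (t_{k-1}<t<t_k),\qquad z_{t_k}=4^{-k}+1/\gamma^{t_k}.
\]
By Eq.~\eqref{eq:example}, $u^{t_0}=a_0$. Suppose that $u^{t_k}=a_k$. The proposal at stage $t_k$ is the point $4^{-k}$. It has the same energy as $a_k$ and is accepted, so
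\[
u^{t_k+1}=4^{-k}-1/\gamma^{t_k}\in[4^{-k}/2,\,4^{-k}].
\]
The next proposal is $a_{k+1}$, which has the smaller energy $4^{-k-1}$. It is accepted, and the iterates remain there until time $t_{k+1}$. By induction the display holds for all $k$. Thus $0$ is an accumulation point, although $\Psi(x)=x$ near $0$.

\emph{Geometric growth.} Let $f(x)=x^2/2$, $u^0=1$ and $\mathcal G^t=\mathcal D^t=0$. Let $\phi$ be any nonnegative lower semicontinuous function that vanishes on $[0,\infty)$. Each proximal gradient step multiplies a positive point by $1-1/\gamma^t$, and every proposal is accepted. Hence $u^t\to\prod_{s\ge0}(1-1/\gamma^s)^2$. This limit is positive because $\sum_s1/\gamma^s<\infty$, so it is not critical.
\end{proof}

\subsection{Proof for Proposition~\ref{prop:steps}}

\begin{proof}
In $\R^2$, let $\bp_k=((-1)^k,2^{-k})$ for $k\ge0$, and let $S$ be the compact set consisting of these points and $(\pm1,0)$. Take $f(\bx)=x_1^2$ and $\phi(\bx)=x_2^2+\iota_S(\bx)$, so that $L=2$. Let $\gamma^t=2+2\beta^t$ with $\beta^t=16^{-t-2}$.

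Up to an additive constant, the problem defining $\mathcal P_{\gamma^t}(\bp_k)$ is to minimize
\[
2(x_2-2^{-k-1})^2+\beta^t\|\bx-\bp_k\|^2\quad\text{over }\bx\in S .
\]
The point $\bp_{k+1}$ costs at most $5\beta^t$. Every other point of $S$ costs at least $2\cdot4^{-k-2}$, which is at least $8\beta^t$ when $k\le2t+1$. For these $k$ we therefore have $\mathcal P_{\gamma^t}(\bp_k)=\{\bp_{k+1}\}$. The energies $\Psi(\bp_k)=1+4^{-k}$ decrease. Starting from $\bu^0=\bp_0$ with zero modules, induction gives $\bv^t=\bp_{2t+1}$ and $\bu^{t+1}=\bp_{2t+2}$. Their first coordinates differ by $2$.
\end{proof}

\end{document}
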